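# THE PRICE OF KEEPING SEEN-DOMAIN ACCURACY IN DOMAIN GENERALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model tuned for domain generalisation (DG) is usually regularised more strongly than its training domains require, and so loses accuracy on them. We ask whether any learner can avoid this loss. Given $n$ i.i.d. domains with $m$ examples each, one classifier must match the best member of a rich class on the seen domains, and a reference model on unseen domains. For every binary class of finite VC dimension $d$, we determine the worst-case loss up to constant factors as $m\to\infty$. If the domains share a Bayes classifier in the class, the loss is $\Theta(\min\{1,k/n\})$. Here $k\le d$ is the *star rank*, a version of the dp-rank from model theory. Under unrestricted shift the loss is $\Theta(\min\{1,\sqrt{d/n}\})$. Both lower bounds hold for all learners and all $m$. The learner attaining $k/n$ is improper, need not be efficient, and requires $m$ to be large in terms of $n$ and the class.

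## 1 INTRODUCTION

A deployed classifier rarely serves new domains alone. The hospitals or users that supplied its training data continue to send queries, alongside others that supplied none. When queries do not identify their domain, one predictor must serve both groups.

The Rademacher analysis in [1] gives a guarantee for each group. Its Theorem 4 controls risk on seen domains through a complexity term at sample size $mn$. Its Theorem 2 controls risk on unseen domains through a further term at sample size $n$. The two bounds favour different model complexities, and the authors conclude that tuning for unseen domains costs in-domain accuracy. Their evidence comes from varying a regularisation parameter. It leaves open whether a better algorithm could deliver both guarantees at once.

We determine how far such an improvement can go. The learner is given the DG model for free, and is asked to become optimal on the seen domains without doing worse than that model on unseen ones. For binary classification, with rates stated up to constant factors and capped at one, the findings are as follows.

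(i) If the domains share a Bayes classifier in a VC class, the price for large $m$ is $k/n$, where $k$ is the star rank. This can be far below the VC dimension.

(ii) For noise-free labels and the worst class of size $e^L\ge 2m+2$, the price is $L/(n\ln m)$.

(iii) Under unrestricted shift the price is $\sqrt{d/n}$, whatever the value of $m$.

(iv) When $k\gg n$, no learner does much better than tossing a biased coin between the two tuned models.

## 2 RELATED WORK

**Theory of DG.** We use the i.i.d. domain model of [3]. Minimax lower bounds for unseen-domain risk are studied in [2]. The domain shattering dimension of [4] describes how many domains are needed to perform well on most domains, assuming that some hypothesis is good on all of them. Neither work compares one predictor with different benchmarks on seen and unseen domains. Calibrated ensembles can reduce the conflict between in-domain and out-of-domain accuracy, with a guarantee in a stylised model [5]. Our results cover every VC class.

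**Selective classification.** Our upper bounds use a classifier that may abstain, and defer to the reference model when it does. Classifiers that abstain rather than ever err were studied in [6, 7]. In the noise-free case, their abstention rate can vanish uniformly over distributions exactly when the star number is finite [8, 9]. This is our case $k=0$. Unlabelled target points yield selective guarantees in terms of the VC dimension [10]. We replace that dimension by the star rank, and prove a matching lower bound for every class. The use of higher-order disagreement probabilities with geometric thresholds is adapted from [11, 12]. Our finite-class learner uses the voting rule of [13].

**Combinatorics.** Star arrays are a single-formula version of the ict-patterns that define dp-rank [14]. Their relation to VC density is known [15]. Lemma 1 uses the counting argument behind Erdős's box theorem [16]. To our knowledge, this rank has not previously been shown to characterise a statistical rate.

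## 3 BOUNDING SEEN AND UNSEEN RISK TOGETHER

**Domain generalisation.** An environment $\mathcal E$ is a distribution over distributions on $\mathcal X\times\{0,1\}$. Draw $p_1,\dots,p_n$ independently from $\mathcal E$, where $n\ge2$, and then draw $m$ examples from each. Let $L_p(h)$ be the misclassification rate of a possibly randomised classifier $h$. Its seen and unseen risks are

$$L^S(h)=\frac1n\sum_{j=1}^nL_{p_j}(h),\qquad L^{\mathcal E}(h)=\mathbb E_{p\sim\mathcal E}L_p(h).$$

Fix a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. An environment is *invariant* if one $f^*\in\mathcal F$ is a Bayes classifier for every domain. Input marginals and noise levels may still vary arbitrarily. It is *noise-free* if, in addition, $y=f^*(x)$ always. We assume throughout that the sets we form are measurable.

**The price.** A learner receives the data, grouped by domain, and a reference classifier $g$. It may return any classifier $h$. Define its seen excess risk and unseen regret by

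$$\alpha=\mathbb E\Big[L^S(h)-\inf_{f\in\mathcal F}L^S(f)\Big],\qquad \beta=\mathbb E\big[L^{\mathcal E}(h)-L^{\mathcal E}(g)\big].$$

Either is easy to control alone. Empirical risk minimisation (ERM) gives $\alpha=O(\sqrt{d/(mn)})$, and returning $g$ gives $\beta=0$. The *price* of $\mathcal F$ over a family of environments is

$$\Pi_{n,m}(\mathcal F)=\sup_g\ \inf_{\text{learners}}\ \sup_{\mathcal E}\ \max\{\alpha,\beta\}.$$

It is non-increasing in $m$.

**Star rank.** A $k\times s$ *star array*, with $s\ge2$, consists of points $x_{i,l}$ for $i\in[k]$, $l\in[s]$, and a base labelling $c:\mathcal X\to\{0,1\}$. We require that for every path $\lambda\in[s]^k$, some $f_\lambda\in\mathcal F$ satisfies

$$f_\lambda(x_{i,l})\ne c(x_{i,l})\iff l=\lambda_i .$$

Thus the class can place exactly one exception in each row, at any position. The points are necessarily distinct. The *star rank* is the largest $k$ for which $k\times s$ arrays exist for every $s$, or zero if there is no such $k$. A column of an array is shattered, so the star rank is at most the VC dimension.

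### 3.1 A Lower Bound for Every Learner

**Theorem 1.** *Suppose $\mathcal F$ has a $k\times(2m+2)$ star array, and put $M=\min\{1,k/(n+1)\}$. There is a reference $g$ such that every learner with $\alpha\le M/100$ on all noise-free environments has $\beta\ge M/11$ on one of them.*

The proof is in Appendix A.

**Discussion** Each domain places some mass on the ordinary points of the array, where $g$ is wrong. Some domains also concentrate on an exception, where $g$ is right. Until an exception has been observed, it cannot be distinguished from an unsampled ordinary point. Correcting $g$ on the seen domains therefore damages it on unseen ones.

### 3.2 A Matching Upper Bound

**Theorem 2.** *Let $\mathcal F$ have finite VC dimension and star rank $k$. For every $a\in(0,1)$ there are an integer $m_0$ and a learner such that, for $m\ge m_0$, every invariant environment and every $g$,*

$$\alpha\le a,\qquad \beta\le\frac{4k}{n+1}+a .$$

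*The reference $g$ may depend on the training data. For fixed $\mathcal F$, $m_0$ is polynomial in $n$ and $1/a$.*

The proof is in Appendix B. Theorems 1 and 2 together give the main result.

**Corollary 1.** *For every class of finite VC dimension and star rank $k$, over either invariant or noise-free environments,*

$$\frac1{100}\min\Big\{1,\frac k{n+1}\Big\}\ \le\ \lim_{m\to\infty}\Pi_{n,m}(\mathcal F)\ \le\ \min\Big\{1,\frac{4k}{n+1}\Big\}.$$

**Discussion** One can take $g$ to be the model selected by domain-wise validation in [1]. Under the conditions of Theorem 2, its expected unseen risk is preserved up to $4k/(n+1)+a$, while its seen risk becomes nearly optimal in $\mathcal F$. The VC dimension affects only the number of examples needed per domain. *The number of domains needed is governed by the star rank.*

### 3.3 The Role of Examples per Domain

The value of $m_0$ must depend on more than $d$ and $k$. The path functions of a $d\times s$ array form a class of VC dimension $d$ and star rank zero, yet Theorem 1 applies with depth $d$ whenever $2m+2\le s$. For finite classes we can determine the worst-case dependence on $m$.

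**Theorem 3.** *Let $m\ge4$ and $L\ge\ln(2m+2)$, and consider noise-free environments. If $|\mathcal F|\le e^L$, some learner achieves, for every $g$,*

$$\alpha\le\frac{3(L+1)}{n\sqrt m},\qquad\beta\le\frac{8L}{(n+1)\ln m}.$$

*Moreover, $\sup_{|\mathcal F|\le e^L}\Pi_{n,m}(\mathcal F)=\Theta(\min\{1,L/(n\ln m)\})$.*

The proof is in Appendix C.

### 3.4 From Invariant to Unrestricted Environments

The bounds in [1] allow the labelling rule to change between domains. In that generality, additional examples per domain do not reduce the order of the price.

**Theorem 4.** *If $\mathcal F$ has finite VC dimension $d\ge1$, then over all environments and for every $m$,*

$$\Pi_{n,m}(\mathcal F)=\Theta\big(\min\{1,\sqrt{d/n}\}\big).$$

The proof is in Appendix D.

**Discussion** The lower bound uses a single environment, for which $g$ is the optimal unseen-domain classifier. It therefore holds even if the learner knows the environment. This distinguishes it from the usual minimax bounds, which measure the difficulty of finding that classifier.

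### 3.5 Trading One Risk Against the Other

When the star rank far exceeds $n$, the price is a constant. We can then describe the whole trade-off.

**Theorem 5.** *Let $0<a\le1/2$.*

*(i) If $\mathcal F$ has a $k\times(mn+2)$ star array, there is a $g$ such that every learner with $\alpha\le a$ on all noise-free environments has, on one of them,*

$$\beta\ge(1-\sqrt{2a})^2-\frac{n+1}k .$$

*(ii) If $\mathcal F$ has finite VC dimension $d\ge1$, then for every fixed $g$ a data-dependent mixture of $g$ and ERM achieves, on all environments,*

$$\alpha\le a+O\big(\sqrt{d/(mn)}\big),\qquad\beta\le(1-\sqrt a)^2+\frac1{2\sqrt n}.$$

The proof is in Appendix E. When $1\ll n\ll k$ and $d\ll mn$, the two curves agree up to a factor of two in $a$.

## 4 INSTANTIATING THE BOUNDS

We apply the results to the three model families used in [1].

**Linear models.** Take orthonormal vectors $e_0,e_{i,l}$ and inputs $x_{i,l}=(e_0+e_{i,l})/\sqrt2$. The weights $w_\lambda=\sqrt2\,(2\sum_ie_{i,\lambda_i}-e_0)$ realise a star array of any width, with unit margin and $\|w_\lambda\|^2=8k+2$. The reference in Appendix A is also linear with unit margin. Its weights are $\sqrt2\,(e_0-2e_{1,s+1})$, of squared norm 10.

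Let $1\ll n\ll k\ll mn$. The seen-domain complexity term of [1] vanishes for the large norm ball, and its unseen-domain terms vanish for the small one. Nevertheless, by Theorem 5, any learner that guarantees 1% seen error has worst-case unseen regret at least $0.73-o(1)$. In high dimension the two guarantees cannot be combined, even with noise-free labels.

**Random forests.** Forests on finitely many binary features form a finite class, so their star rank is zero. On invariant environments the price tends to zero as $m$ grows, even with two training domains.

**Neural networks.** If $\mathcal F$ realises $O(N^\rho)$ labellings of $N$ points, then arrays of depth $k$ and all widths give $s^k=O((ks)^\rho)$. Hence $k\le\rho$. For a fixed ReLU architecture with $W$ parameters, the label of an input is determined by the signs of boundedly many polynomials of bounded degree in the parameters. Warren's bound [17] then gives $O(N^W)$ labellings. The limiting price on invariant environments is thus at most $4W/(n+1)$ at every depth $H$, although the VC dimension can be $\Omega(WH\log(W/H))$ [18].

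## 5 CONCLUSION

Whether DG must cost in-domain accuracy depends on the class and on the kind of shift. With a shared Bayes classifier and enough examples per domain, the star rank determines the cost. Under unrestricted shift, the VC dimension does. These results concern expected binary classification error. Efficient versions of Theorem 2, and the factor of two in Theorem 5, remain open.

## REFERENCES

[1] An investigation of domain generalization with Rademacher complexity. Manuscript.

[2] H. Gouk, O. Bohdal, D. Li, T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.

[3] G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NeurIPS, 2011.

[4] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704.

[5] A. Kumar, T. Ma, P. Liang, A. Raghunathan. Calibrated ensembles can mitigate accuracy tradeoffs under distribution shift. UAI, 2022.

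[6] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[7] R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. JMLR, 2010.

[8] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[9] S. Hanneke. Refined error bounds for several learning algorithms. JMLR, 2016.

[10] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[11] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. JMLR, 2012.

[12] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.

[13] A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NeurIPS, 2010.

[14] S. Shelah. Strongly dependent theories. Israel J. Math., 2014.

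[15] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. Trans. AMS, 2016.

[16] P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Math., 1964.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[18] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## A PROOF OF THEOREM 1

Take an array of width $s+1$, with $s\ge2$. Set $x_0=x_{1,s+1}$, discard the rest of the last column, and use only paths $\lambda\in[s]^k$. Each such $f_\lambda$ agrees with $c$ at $x_0$. Let $g(x_0)=c(x_0)$, and let $g=1-c$ elsewhere.

Fix $\eta\in(0,1)$ and $p\in(0,1/k]$. Let $U_\lambda$ be uniform on the $k(s-1)$ points $x_{i,l}$ with $l\in[s]\setminus\{\lambda_i\}$. In environment $\mathcal E_\lambda$, labels follow $f_\lambda$ and domains are drawn as follows.

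- For each $i\in[k]$, with probability $p$ the domain has type $i$ and marginal $\eta U_\lambda+(1-\eta)\delta_{x_{i,\lambda_i}}$.
- Otherwise its marginal is $\eta U_\lambda+(1-\eta)\delta_{x_0}$.

The reference errs on the support of $U_\lambda$ and is correct on the remaining mass.

Draw $\lambda$ uniformly. Let $\phi(x)$ be the probability that the learned classifier outputs $c(x)$. Given $\lambda$, draw $l_i$ uniformly from $[s]\setminus\{\lambda_i\}$, independently of the data. Put

$$v_i=\mathbb E[1-\phi(x_{i,l_i})],\qquad v=\frac1k\sum_iv_i .$$

Write $\bar\alpha,\bar\beta$ for averages over $\lambda$. Then

$$\bar\alpha\ge\eta v,\qquad \bar\beta\ge(1-\eta)\,p\sum_i\mathbb E\,\phi(x_{i,\lambda_i})-\eta(1-v).$$

Let $G_i$ be the event that no training domain has type $i$ and neither $x_{i,\lambda_i}$ nor $x_{i,l_i}$ is sampled. The first of these points occurs only in domains of type $i$. A union bound therefore gives

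$$\Pr(G_i)\ge(1-p)^n-\zeta,\qquad\zeta=\frac{\eta mn}{k(s-1)}.$$

Exchanging $\lambda_i$ and $l_i$ preserves $G_i$, and preserves the likelihood of every labelled sample on that event. Hence

$$\mathbb E[\phi(x_{i,\lambda_i})1_{G_i}]=\mathbb E[\phi(x_{i,l_i})1_{G_i}]\ge\Pr(G_i)-v_i .$$

So if $\alpha\le a$ on every $\mathcal E_\lambda$, then $v\le a/\eta$ and

$$\bar\beta\ge(1-\eta)\,kp\,\big[(1-p)^n-\zeta-v\big]-\eta(1-v).\tag{1}$$

Choose $s=2m+1$, $p=1/\max\{k,n+1\}$, $\eta=M/10$ and $a=M/100$. Then $kp=M$, $(1-p)^n\ge1/e$, $\zeta\le1/20$ and $v\le1/10$. Equation (1) gives

$$\bar\beta\ge0.9M(1/e-0.15)-0.1M\ge M/11 .$$

Some $\lambda$ attains at least this average. ∎

## B PROOF OF THEOREM 2

We use the standard VC inequality. For a class of VC dimension $d\ge1$ and $N$ independent examples, the expected largest deviation of the empirical risk from its mean is $O(\sqrt{d/N})$. The examples need not be identically distributed.

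Given $V\subseteq\mathcal F$ and a labelling $c$, call a tuple of points *flippable* if some $f\in V$ disagrees with $c$ at every entry. Such an $f$ is a *witness*.

### B.1 Flippable Tuples Are Rare

**Lemma 1.** *Suppose $\mathcal F$ has no $r\times s$ star array. Let $\mu$ be a measure of total mass at most one, with $\mu(f\ne c)\le\epsilon$ for all $f\in V$. Then the $\mu^{\otimes r}$-measure $D$ of the flippable $r$-tuples satisfies*

$$D^{s^r}\le rs^{r+1}\epsilon .$$

*Proof.* Make $\mu$ a probability measure by adding a point at which every $f$ agrees with $c$. Draw an $r\times s$ grid of independent points from $\mu$.

All $s^r$ paths through the grid are flippable with probability at least $D^{s^r}$. To see this, start with one point per row and expand the rows one at a time. Given the other rows, replacing one point by $s$ independent points raises the conditional success probability to the power $s$. By Jensen's inequality, the new unconditional probability is at least the $s$th power of the old one.

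Call a path *spoiled* if it is flippable, but each of its witnesses also disagrees with $c$ at a grid position off the path. Condition on the points of a flippable path and fix one witness. The other positions are independent of it, so the path is spoiled with probability at most $rs\epsilon$. Thus some path is spoiled with probability at most $rs^{r+1}\epsilon$.

If the claimed inequality failed, some grid would have every path flippable and none spoiled. That grid avoids the added point and is an $r\times s$ star array. ∎

### B.2 A Selective Classifier

If $f^*$ is a Bayes classifier for $P$, define

$$\mu_P(B)=P(x\in B,\ y=f^*(x))-P(x\in B,\ y\ne f^*(x)).$$

This is a non-negative measure, dominated by the input marginal and linear in $P$. It satisfies $L_P(f)-L_P(f^*)=\mu_P(f\ne f^*)$.

**Lemma 2.** *Let $\mathcal F$ have finite VC dimension and star rank $k$. Fix $q\ge1$ and $\xi\in(0,1)$. There are an integer $m_0$ and a procedure with the following property. Let $P$ have a Bayes classifier $f^*\in\mathcal F$, and let $Q$ be any distribution on $\mathcal X$. From $m_0$ labelled draws from $P$ and $q$ unlabelled draws from $Q$, all independent, the procedure builds $\sigma:\mathcal X\to\{0,1,\bot\}$ with*

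$$\mathbb E\,\mu_P(\sigma\ne f^*)\le\xi,\qquad \mathbb E\,Q(\sigma=1-f^*)\le\frac k{q+1}+\xi .$$

*For fixed $\mathcal F$, $m_0$ is polynomial in $q$ and $1/\xi$.*

*Proof.* Write $\mu=\mu_P$ and $r=k+1$. Fix $s$ such that no $r\times s$ array exists. Put $\delta=\xi/(8(q+1)^k)$, and choose $\epsilon>0$ and an integer $N$ with

$$2r\epsilon+N^{-1/2}\le\delta^{r+1},\qquad 2rs^{r+1}\epsilon\le\delta^{rs^r}.\tag{2}$$

**Construction.** Use a first batch of labelled examples large enough that, with probability at least $1-\epsilon$, every empirical risk $\hat L(f)$ is within $\epsilon/4$ of $L_P(f)$. Call the batch *good* when this holds. Let $c$ minimise $\hat L$ over $\mathcal F$, and set

$$V=\{f\in\mathcal F:\hat L(f)\le\hat L(c)+\epsilon/2\}.$$

For a good batch, $f^*\in V$ and every $f\in V$ has $\mu(f\ne f^*)\le\epsilon$. In particular, $\mu(f\ne c)\le2\epsilon$.

For a tuple $T$ of length $t\le r$, let

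$$D(T)=\mu^{\otimes(r-t)}\{z:(T,z)\text{ is flippable}\}.$$

When $t=r$, this is the indicator that $T$ is flippable. When $t<r$, we have $D(T)=\int D(T,x)\,\mu(dx)$. For a good batch, Lemma 1 and (2) give $D(\varnothing)\le\delta^r$.

Take $N$ further blocks of $r$ labelled examples $(z_l,y_l)$. Let $\hat D(T)$ be the average over blocks of

$$1\{(T,z_1,\dots,z_{r-t})\text{ is flippable}\}\prod_{l=1}^{r-t}(-1)^{y_l+c(z_l)} .$$

Call a non-empty tuple $T$ *heavy* if $\hat D(T)\ge\delta^{r-t}$, and *light* otherwise. The empty tuple is light by definition. An $r$-tuple is heavy exactly when it is flippable. These notions depend only on the labelled data.

Let $U$ be the sequence of unlabelled points. Set $\sigma(x)=\bot$ if some subsequence $T$ of $U$, of length at most $k$, is light while $(T,x)$ is heavy. Otherwise set $\sigma(x)=c(x)$.

**Errors under $Q$.** Fix the labelled data, with a good first batch. Draw $u_1,\dots,u_{q+1}$ independently from $Q$. Call $j$ a *mistake* if the rule built from the other $q$ points outputs $1-f^*(u_j)$ at $u_j$.

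Suppose $j_1<\dots<j_r$ are all mistakes. Then $f^*$ is a witness for $(u_{j_1},\dots,u_{j_r})$, so this tuple is heavy. Its empty prefix is light. Hence some light prefix becomes heavy when the next point is appended. That prefix remains available when the next point is held out, so the rule abstains there. This contradicts that point being a mistake.

There are therefore at most $k$ mistakes. By exchangeability, the error probability is at most $k/(q+1)$. Bad first batches add at most $\epsilon\le\xi$.

**Abstentions under $\mu$.** Fix $U$ and a good first batch. The mean of $\hat D(T)$ is the integral defining $D(T)$, with a factor of $-1$ for each coordinate of $z$ lying in $\{c\ne f^*\}$. Its bias is thus at most $2r\epsilon$, and its variance is at most $1/N$. By (2), for every fixed $T$,

$$\mathbb E|\hat D(T)-D(T)|\le\delta^{r+1}.\tag{3}$$

Consider the abstentions caused by one subsequence $T$ of length $t\le k$.

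- Suppose $D(T)>2\delta^{r-t}$. Then $T$ is non-empty. By (3) and Markov's inequality, it is light with probability at most $\delta$.
- Suppose $D(T)\le2\delta^{r-t}$. Then the set $\{x:D(T,x)\ge\delta^{r-t-1}/2\}$ has $\mu$-measure at most $4\delta$. For any other $x$, (3) shows that $(T,x)$ is heavy with probability at most $2\delta$.

In either case, $T$ causes abstention on expected measure at most $6\delta$. There are at most $(q+1)^k$ subsequences. Adding the set $\{c\ne f^*\}$ and the probability of a bad batch gives

$$\mathbb E\,\mu(\sigma\ne f^*)\le6\delta(q+1)^k+2\epsilon\le\xi .$$

For fixed $\mathcal F$, both $1/\epsilon$ and $N$ can be taken polynomial in $1/\delta$. By the VC inequality, so can the size of the first batch. ∎

### B.3 Combining Two Halves

Split the domain indices into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $P_A$ be the average of the domains in $A$, and let $Q$ be the input marginal averaged over $\mathcal E$.

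Repeat the following $m$ times: choose a domain uniformly from $A$ and take its next unused example. Given the domains in $A$, this produces $m$ i.i.d. draws from $P_A$. The first inputs of the domains in $B$ are i.i.d. from $Q$, and are independent of everything in $A$.

Apply Lemma 2 with $\xi=a/2$ to obtain $\sigma_A$. Exchange the halves to obtain $\sigma_B$. Let $\hat f$ be an ERM on all the data, and return

$$h(x)=\begin{cases}\hat f(x)&\text{if }\hat f(x)\in\{\sigma_A(x),\sigma_B(x)\},\\ g(x)&\text{otherwise.}\end{cases}$$

If $\hat f(x)=f^*(x)$ and either selective classifier outputs $f^*(x)$, then so does $h$. By linearity of $\mu_P$ in $P$,

$$\alpha\le\mathbb E[L^S(\hat f)-L^S(f^*)]+\sum_{I\in\{A,B\}}\frac{|I|}n\,\mathbb E\,\mu_{P_I}(\sigma_I\ne f^*).\tag{4}$$

The sum is at most $a/2$. By the VC inequality, so is the first term once $m$ is a large enough multiple of $d/a^2$.

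On any domain, $h$ can have greater conditional risk than $g$ only at points where $g=f^*$ and $h\ne f^*$. At such a point, one of the selective classifiers outputs $1-f^*$. This holds however $g$ was chosen, so

$$\beta\le\sum_{I\in\{A,B\}}\mathbb E\,Q(\sigma_I=1-f^*).\tag{5}$$

By Lemma 2, the right side is at most $\frac k{|A|+1}+\frac k{|B|+1}+a\le\frac{4k}{n+1}+a$. ∎

## C PROOF OF THEOREM 3

Keep the combination in Appendix B.3, but replace the selective classifiers. Let $V_0$ contain the members of $\mathcal F$ consistent with all examples in $A$, and put $\Delta=\max_{f\in V_0}L_{P_A}(f)$. Given the domains, a function with risk above $t$ is consistent with probability at most $e^{-|A|mt}$. A union bound and integration give $\mathbb E\Delta\le(L+1)/(|A|m)$. Likewise, $\mathbb EL^S(\hat f)\le(L+1)/(mn)$.

Take one labelled example from each of the $q=|B|$ other domains. Let $V_i\subseteq V_0$ contain the functions consistent with the first $i$ of them. Choose $i$ uniformly from $\{0,\dots,q\}$ and set $\theta=m^{-1/2}\le1/2$. The rule $\sigma_A$ outputs a label if more than a $1-\theta$ fraction of $V_i$ votes for it, and otherwise abstains. Define $\sigma_B$ symmetrically.

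If $\sigma_A(x)\ne f^*(x)$, at least a $\theta$ fraction of $V_i$ errs at $x$. Hence $P_A(\sigma_A\ne f^*)\le\Delta/\theta$, and (4) gives the bound on $\alpha$.

Append one fresh example from a new domain, and use it to define $V_{q+1}$. If the rule based on $V_i$ outputs the wrong label on example $i+1$, then $|V_{i+1}|<\theta|V_i|$. Since $f^*\in V_{q+1}$, this happens at most $L/\ln(1/\theta)=2L/\ln m$ times. Example $i+1$ is independent of $V_i$, so

$$\mathbb E\,Q(\sigma_A=1-f^*)\le\frac{2L}{(q+1)\ln m}.$$

Equation (5) gives the bound on $\beta$. Both bounds are $O(L/(n\ln m))$, and the price never exceeds one.

For the lower bound, put $k=\lfloor L/\ln(2m+2)\rfloor\ge L/(4\ln m)$. The path functions of a $k\times(2m+2)$ array form a class of size at most $e^L$. Apply Theorem 1 to it. ∎

## D PROOF OF THEOREM 4

For the upper bound, run ERM over $\mathcal F\cup\{g\}$, which has VC dimension at most $d+1$. The VC inequality gives $\alpha=O(\sqrt{d/(mn)})$. The pooled empirical risk is an average of $m$ empirical risks, each computed on $n$ i.i.d. examples and having mean $L^{\mathcal E}$. Hence $\beta=O(\sqrt{d/n})$.

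For the lower bound, replace $d$ by $\min\{d,n\}$ and take shattered points $x_1,\dots,x_d$. Fix $g\in\mathcal F$ and put $\gamma=\sqrt{d/n}/10$. Each domain is a point mass at $(x_i,y)$, where $i$ is uniform and $y=g(x_i)$ with probability $(1+\gamma)/2$.

Let $Z_i$ be the number of training domains at $x_i$ that agree with $g$, minus the number that disagree. Let $\phi_i$ be the probability that $h(x_i)\ne g(x_i)$. Then

$$\alpha+\beta\ge\sum_i\mathbb E\Big[\frac{(-Z_i)_+}n(1-\phi_i)+\frac\gamma d\phi_i\Big]\ge\gamma\Pr\Big(Z_1\le-\tfrac1{10}\sqrt{n/d}\Big).$$

With unbiased labels, $Z_1$ is symmetric, $\mathbb EZ_1^2=n/d\ge1$, and $\mathbb EZ_1^4\le4(n/d)^2$. The Paley–Zygmund inequality then bounds the displayed probability below by $0.99^2/8>0.122$.

Introducing the bias changes the law of each summand of $Z_1$ by $\chi^2$-divergence $\gamma^2/d$, which also bounds the KL divergence. By Pinsker's inequality, the probability changes by at most $\sqrt{n\gamma^2/(2d)}<0.071$. Thus $\alpha+\beta\ge\gamma/20$, and $\max\{\alpha,\beta\}\ge\sqrt{d/n}/400$. ∎

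## E PROOF OF THEOREM 5

(i) In (1), take $s=mn+1$, $p=1/k$ and $\eta=\sqrt{a/2}$. Then $\zeta\le1/k$, $(1-p)^n\ge1-n/k$ and $v\le\sqrt{2a}$. Therefore

$$\bar\beta\ge(1-2\eta)(1-v)-\frac{n+1}k\ge(1-\sqrt{2a})^2-\frac{n+1}k .$$

(ii) Let $\hat e$ be the empirical error of $g$, and put $w=(1-a/\hat e)_+$, with $w=0$ if $\hat e=0$. Predict with the ERM $\hat f$ with probability $w$, and with $g$ otherwise. Since $(1-w)\hat e\le a$,

$$\alpha\le\mathbb E\Big[L^S(\hat f)-\inf_{\mathcal F}L^S\Big]+a+\mathbb E|L^S(g)-\hat e|\le a+O\big(\sqrt{d/(mn)}\big).$$

If $w>0$, then $w(1-\hat e)=1+a-\hat e-a/\hat e\le(1-\sqrt a)^2$. Also, $\hat e$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $L^{\mathcal E}(g)$. Hence

$$\beta\le\mathbb E\big[w(1-L^{\mathcal E}(g))\big]\le(1-\sqrt a)^2+\mathbb E|\hat e-L^{\mathcal E}(g)|\le(1-\sqrt a)^2+\frac1{2\sqrt n}.\qquad∎$$
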